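# Sum-of-Squares Thresholds for Sparse PCA at Every Constant Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

How many times does raising the degree of a Sum-of-Squares (SoS) relaxation of Sparse PCA improve its value on random data by a polynomial factor? For the hierarchy whose degree-4 level was studied by Ma and Wigderson, we show that the answer is exactly twice. Take $n$ samples of pure noise, sparsity $k\le n$ and dimension $4n\le p\le n^{O(1)}$. Up to a factor $n^{o(1)}$, the degree-$d$ relaxation of the largest $k$-sparse eigenvalue equals

$$1+\min\Big\{\frac pn,\ \frac{k}{\sqrt n},\ \frac{k}{\sqrt n}\Big(\frac{p}{k^2}\Big)^{\alpha_d}\Big\},\qquad \alpha_2=0,\quad \alpha_4=\tfrac18,\quad \alpha_6=\alpha_8=\dots=\tfrac14 .$$

The Ma–Wigderson lower bound at signal strength $\lambda$ assumes $k\gtrsim\lambda^{7/6}\sqrt n$, and the exponent $7/6$ was expected to improve to $1$. Our formula shows that it is tight. Our lower bound for higher degrees extends SoS hardness past the spectral threshold, and matches the certificates of Diakonikolas, Hopkins, Pensia and Tiegel.

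## 1 Introduction

We first explain why certifying the absence of a sparse component differs from detecting one. We then review what is known about SoS certificates for this task, and state our question and its answer.

### 1.1 Detection vs. certification

In Sparse PCA one sees $n$ samples in $\mathbb R^p$ with covariance $I+\lambda vv^T$, where $v$ is a unit vector with $k$ nonzero entries. The natural statistic is the largest $k$-sparse eigenvalue of the sample covariance $\hat\Sigma$. For $k\le n$ it is $\tilde O(1)$ on pure noise, but no efficient way to compute it is known. A convex relaxation replaces it by an upper bound that is valid for every input, that is, by a *certificate*. Certificates also underlie algorithms that withstand adversarial changes to the data [dKNS20].

Two certificates are immediate on pure noise. The entries of $\hat\Sigma$ give the bound $1+\tilde O(k/\sqrt n)$, and its spectral norm gives $O(p/n)$. Ordinary PCA, however, already detects the spike once $\lambda$ passes the *spectral threshold* $\sqrt{p/n}$ [BBP05]. So in the window

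$$\sqrt{p/n}\ll\lambda\ll p/n$$

detection is easy, and the cost of certification is a separate question.

### 1.2 Sum-of-Squares bounds for Sparse PCA

The degree-2 relaxation is the semidefinite program of d'Aspremont, El Ghaoui, Jordan and Lanckriet [dEJL07]. Its limits were established in [BR13, KNV15].

Ma and Wigderson [MW15] studied a degree-4 relaxation that combines the equations $x_i^3=x_i$ with $\ell_1$ bounds on the moments. For $1\le\lambda<\min\{k^{1/4},\sqrt n\}$, they proved that it cannot certify the bound $\lambda$ when $p\ge C\lambda n$ and $k\ge\lambda^{7/6}\sqrt n\,\mathrm{polylog}\,p$. They viewed the extra factor $\lambda^{1/6}$ as a loss in the analysis, and proposed removing it.

Potechin and Rajendran [PR20] proved lower bounds for degrees as large as a small power of $p$, with the sparsity constraint satisfied approximately. Their result requires $\lambda\ll\min\{k/\sqrt n,\sqrt{p/n}\}$, so it stops where the window begins.

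Inside the window, high degree does help. In our notation, Diakonikolas, Hopkins, Pensia and Tiegel [DHPT24] certify roughly $n^\epsilon(1+k^{1/2}p^{1/4}/\sqrt n)$ for $p\le n^2$, using degree $O(1/\epsilon)$. The evidence that such certificates are optimal has come from statistical queries and low-degree polynomials [MaoW21, DHPT24]. The related SoS lower bounds of [GJJ+20, DKPP24] concern a fixed or slowly varying hidden distribution. Here the density $k/p$ is polynomially small and enters the threshold.

These results do not determine what any particular degree above two achieves in the window. The possibility that $7/6$ is the correct exponent seems not to have been raised.

### 1.3 Our contribution

We ask which levels of the hierarchy gain a polynomial factor over their predecessors. We answer by finding the value of every constant level (Theorem 3.1). There are two main new results.

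**Degree 4 has a threshold of its own.** We give a certificate and a matching lower bound, both sharp up to logarithms. The factor $\lambda^{1/6}$ in [MW15] comes from a particular fourth-order tensor in their pseudo-moments. Our certificate shows that every solution of large value must correlate with essentially that tensor.

**No constant degree improves polynomially on degree 6.** We construct pseudo-moments of every constant degree that work above the spectral threshold and satisfy all constraints exactly. To locate where the improvement stops, we also check that the exponent of [DHPT24] is reached at degree 6.

The second result uses graph matrices [AMP20] and the decomposition along vertex separators of [BHK+16, PR20]. We depart from pseudo-calibration in the choice of coefficients. Ours make the main term strictly positive definite, so that each error term can be absorbed separately. This keeps the proof to a few pages, at the price of treating only constant degree.

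**Organization:** Section 2 defines the problem and Section 3 states the results. Section 4 gives the certificates and the pseudo-moments, from which Section 5 derives the theorems. Sections 6 and 7 analyze the pseudo-moments, and Section 8 verifies the properties of the data that we use. Section 9 collects standard tools and Section 10 lists open questions.

## 2 Formal description of the model and problem

**Notation:** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1$ for the sum of the absolute values of all entries. For a symmetric matrix $G$, its $\ell$-th column is $G_\ell$, and

$$\mathrm{Wick}(G)_{ijrs}=G_{ij}G_{rs}+G_{ir}G_{js}+G_{is}G_{jr}.$$

Throughout, $n\to\infty$ and $p$ is at most a fixed power of $n$. Implicit constants may depend on this power, on the degree and on $\epsilon$. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log n$. "With high probability" means with probability $1-n^{-\omega(1)}$.

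### 2.1 Detection and estimation

Let $\xi\in\mathbb R^{p\times n}$ and $g\in\mathbb R^n$ have independent subgaussian entries with mean $0$, variance $1$ and variance proxy $O(1)$. Let $v\in\{0,\pm k^{-1/2}\}^p$ be a unit vector. The two hypotheses are

$$H_0:\ X=\xi,\qquad\qquad H_v:\ X=\xi+\sqrt\lambda\,vg^T .$$

We put $\hat\Sigma=XX^T/n$. Detection asks which hypothesis holds, and estimation asks for an approximation to $vv^T$.

### 2.2 The relaxations

For even $d$, let $\mathrm{SoS}_d(\hat\Sigma)$ be the maximum of $M(x^T\hat\Sigma x)$ over linear functionals $M$ on polynomials of degree at most $d$, subject to the following constraints. Each is imposed for all $f$ for which it is defined.

- **(C1)** $M(1)=1$ and $M(f^2)\ge0$.
- **(C2)** $M((\|x\|^2-k)f)=0$.
- **(C3)** $M((x_i^3-x_i)f)=0$ for every $i$.
- **(C4)** $\|M(x^{\otimes j})\|_1\le k^j$ for every even $j\le d$.

Averaging over $x\mapsto-x$ sets all odd moments to zero. Thus $d=2$ is the standard semidefinite program, and $d=4$ is exactly the program of [MW15]. The value does not increase with $d$.

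As in [MW15], the associated test outputs $H_v$ when $\mathrm{SoS}_d(\hat\Sigma)>(1+\lambda/2)k$. The estimator is $M^*(xx^T)/k$, where $M^*$ is a maximizer.

## 3 Main Results

Define

$$\Lambda_2=\min\Big\{\frac k{\sqrt n},\frac pn\Big\},\qquad \Lambda_4=\min\Big\{\Lambda_2,\frac{k^{3/4}p^{1/8}}{\sqrt n}\Big\},\qquad \Lambda_d=\min\Big\{\Lambda_2,\frac{k^{1/2}p^{1/4}}{\sqrt n}\Big\}\quad(d\ge6).$$

### 3.1 The value under the null hypothesis

**Theorem 3.1.** Fix an even $d\ge2$ and $\epsilon>0$. Let $k\le n$ and $4n\le p\le n^{O(1)}$. Under $H_0$, with high probability,

$$n^{-\epsilon}(1+\Lambda_d)\ \le\ \tfrac1k\,\mathrm{SoS}_d(\hat\Sigma)\ \le\ \tilde O(1+\Lambda_d).$$

For $d=2,4$ the lower bound improves to $\tilde\Omega(1+\Lambda_d)$. For $d\ge6$ and $p\le n^2$, both bounds hold for all $k\le p/4$.

When $p\ge k^2$ all the $\Lambda_d$ agree. They can differ when $p<k^2$. For example, $k=n$ and $p=n^{3/2}$ give $\Lambda_2=n^{8/16}$, $\Lambda_4=n^{7/16}$ and $\Lambda_6=n^{6/16}$.

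To compare with [MW15], take $p=C\lambda n$ and $\lambda=n^a$ with $0<a<1/3$. Solving $\Lambda_d\asymp\lambda$ gives the following thresholds.

| Degree | Sparsity up to which the null value is $o(\lambda k)$ | Precision |
|---|---|---|
| $2$ | $\lambda\sqrt n$ | polylogarithmic |
| $4$ | $\lambda^{7/6}\sqrt n$ | polylogarithmic |
| $6,8,10,\dots$ | $\lambda^{3/2}\sqrt n$ | $n^{\epsilon}$ |

The precision applies to both the sparsity and the value. In particular, the exponent $7/6$ in [MW15, Theorem 3.1] cannot be lowered.

The lower bound for $d\ge6$ also applies to constant-degree relaxations with support indicators: take $x_i^2$ as the indicators and $x/\sqrt k$ as the unit vector. Hence, for $p\le n^2$, constant-degree SoS cannot improve polynomially on the best of [DHPT24] and the two elementary certificates.

### 3.2 Consequences for detection and estimation

**Theorem 3.2.** In the setting of Theorem 3.1 there is a constant $c$ such that the following hold with high probability.

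1. If $\lambda\ge(1+\Lambda_d)\log^cn$, the degree-$d$ test is correct under both hypotheses. Moreover, under $H_v$ we have $\|M^*(xx^T)/k-vv^T\|_F=o(1)$.
2. If $1\le\lambda\le n^{-\epsilon}\Lambda_d$, the test errs under $H_0$.

## 4 Design of Certificates and Pseudo-moments

By Lemma 9.4, the value of the relaxation is concentrated, and changing the noise law affects it by at most a logarithmic factor. So here and in Sections 6–8, $X$ is a uniformly random sign matrix with $p\ge2n$ rows. Then $W=\hat\Sigma-I$ has zero diagonal. We put $S=\sum_\ell W_\ell^{\otimes4}$.

We need some language for polynomials in $X$. All graphs are simple and bipartite, with vertices called *rows* and *columns*. A graph and its vertex set share a symbol, and $e(\cdot)$ counts edges. A *placement* maps rows injectively to $[p]$ and columns injectively to $[n]$. A placed graph $\Gamma$ has the character $\chi_\Gamma=\prod_{\text{edges }ia}X_{ia}$.

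The *weight* of a vertex set $Z$ is $w(Z)=p^{\#\text{rows}}\,n^{\#\text{columns}}$. The set $Z$ *separates* $A$ from $B$ if it meets every path from $A$ to $B$, including paths of length zero.

A *shape* $(\tau,A,B)$ is a graph with two distinguished vertex sets. Its *graph matrix* $\mathbf M_\tau$ is indexed by the placements of $A$ and of $B$. An entry is the sum of the characters of all placements of $\tau$ that extend both indices. Let $\mathrm{Iso}(\tau)$ be the set of isolated vertices outside $A\cup B$, let $Z$ be a lightest set separating $A$ from $B$, and put

$$\mathcal N(\tau)=\sqrt{w(\tau)\,w(\mathrm{Iso}(\tau))/w(Z)} .$$

**Condition 4.1 (Pseudorandomness).**

- **(P1)** $\mu:=\max_{i,j}|W_{ij}|=\tilde O(n^{-1/2})$ and $\|\hat\Sigma\|=O(p/n)$.
- **(P2)** If $p\le n^2$, every entry of $S-\frac p{n^2}\mathrm{Wick}(\hat\Sigma)$ is $\tilde O(\sqrt p/n^2)$.
- **(P3)** $\|\mathbf M_\tau\|=\tilde O(\mathcal N(\tau))$ for all shapes up to a sufficiently large constant size.

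Section 8 shows that the condition holds with probability $1-o(1)$.

### 4.1 Certificates

**Lemma 4.2.** Assume Condition 4.1. Let $M$ be feasible at degree $d$ and put $\nu=M(x^TWx)/k$.

1. We have $\nu\le\tilde O(\Lambda_2)$.
2. If $d\ge4$ and $\sqrt p\le k\le n$, then $\nu\le\tilde O(k^{3/4}p^{1/8}/\sqrt n)$.
3. If $d\ge6$ and $p\le n^2$, then $\nu\le\tilde O(k^{1/2}p^{1/4}/\sqrt n)$.

*Proof.* Part 1 holds because $\nu\le k\mu$ by (C4), and $\nu\le\|\hat\Sigma\|$ by (C1) and (C2).

*Part 2.* As in [BBH+12], we pass to a fourth moment. The form

$$3a^4-4a^3b+b^4=(a-b)^2\big(2a^2+(a+b)^2\big)$$

is a sum of squares. Substitute $a=\nu x_\ell$ and $b=(Wx)_\ell$, sum over $\ell$, and apply $M$. By (C2) and (C3), the first two terms give $3k\nu^4-4k\nu^4$. Therefore

$$k\nu^4\le\sum_\ell M\big((Wx)_\ell^4\big)=\langle S,M(x^{\otimes4})\rangle\le\frac{3p}{n^2}M\big((x^T\hat\Sigma x)^2\big)+\tilde O\Big(\frac{k^4\sqrt p}{n^2}\Big),$$

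where the last step uses (P2) and (C4). Also,

$$M((x^T\hat\Sigma x)^2)\le2k^2+2M((x^TWx)^2)\le 2k^2+2\mu^2k^4 .$$

Since $\sqrt p\le k\le n$, we obtain $k\nu^4\le\tilde O(k^4\sqrt p/n^2)$.

*Part 3.* Let $X_i$ be the $i$-th row of $X$. Put $y=X^Tx/\sqrt n$, $h=\hat\Sigma x$ and $\zeta=\sum_ix_i^2h_iX_i/\sqrt n$. Define

$$m_1=M(\|y\|^2),\qquad m_2=\sum_iM(x_i^2h_i^2)=M(\langle y,\zeta\rangle),\qquad m_3=M(\|\zeta\|^2).$$

By (C3), $k(1+\nu)=m_1=\sum_iM(x_i^2\cdot x_ih_i)$. Cauchy–Schwarz gives $m_1^2\le km_2$ and $m_2^2\le m_1m_3$. Expanding $\|\zeta\|^2$,

$$m_3=m_2+\frac1{n^2}\sum_{i\ne j}\sum_{a,b,c}X_{ib}X_{ic}X_{jc}X_{ja}\,M\big((x_i^2y_a)(x_j^2y_b)\big).$$

The terms with $c=a$ contribute $n^{-1}\sum_{i\ne j}M(x_i^2x_j^2h_i^2)=(k-1)m_2/n$, and so do the terms with $c=b$. Those with $a=b=c$ have been counted twice, and they are nonnegative.

The remaining terms form a quadratic form in the polynomials $x_i^2y_a$. Its matrix is $n^{-2}$ times a sum of two graph matrices with $A=\{i,a\}$ and $B=\{j,b\}$.

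- For $a\ne b$, the shape is the path $b,i,c,j,a$. Its lightest separator has weight $\min\{pn,n^3\}=pn$, so $\mathcal N=n\sqrt p$.
- For $a=b$, the lightest separator is $\{a,c\}$, so $\mathcal N=p\le n\sqrt p$.

Since $\sum_{i,a}M((x_i^2y_a)^2)=km_1$, property (P3) yields

$$m_3\le(1+2k/n)\,m_2+\tilde O(k\sqrt p/n)\,m_1 .$$

We may assume $m_1>0$. Dividing by $m_1$ and using $(m_2/m_1)^2\le m_3/m_1$, we get

$$1+\nu\le m_2/m_1\le1+2k/n+\tilde O(k^{1/2}p^{1/4}/\sqrt n).$$

The last term dominates $k/n$, because $k\le p\le n\sqrt p$. ∎

### 4.2 Approximate pseudo-moments of degree 4

Both lower bounds are built in two stages. We first ignore (C2) and keep $N=\sum_{i\le p}x_i^2$ well below $k$. Unused coordinates then make up the difference.

At degree 4 we adapt the tensors $P+Q$ of [MW15], shrinking the off-diagonal part of $\hat\Sigma$ by a factor $t$. Put

$$t=\lambda n/p,\qquad\rho=k/(p\log n),\qquad K=I+tW,\qquad G=I+K,$$

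and, with $e_\ell$ the standard basis vectors,

$$\widetilde L=\rho\sum_\ell K_\ell^{\otimes4}+\rho\sum_\ell e_\ell^{\otimes4}+\rho^2\,\mathrm{Wick}(G).$$

Let $L(1)=1$ and let all odd moments vanish. Set $L(x_i^3x_j)=L(x_ix_j)=\rho G_{ij}$ for all $i,j$, and take the other fourth moments from $\widetilde L$. Constraint (C3) holds by definition.

**Lemma 4.3.** Assume Condition 4.1, $k\le n$, $p\le n^2$ and $1\le\lambda\le\Lambda_4/\log^cn$ for a large constant $c$. Then $L$ satisfies (C1), and:

1. $L(Nf^2)\le\frac k4L(f^2)$ whenever $\deg f\le1$.
2. $\|L(x^{\otimes j})\|_1=o(k^j)$ for $j=2,4$.
3. $L(x^TWx)\ge k\lambda/(2\log n)$.

### 4.3 Approximate pseudo-moments of every degree

Fix $0<\epsilon<1$ and integers $D,T$, and assume $\sqrt n\le k\le p$. For this construction put

$$\delta=n^{-\epsilon/6},\qquad\rho=\delta k/p,\qquad\theta=\delta\sqrt{\Lambda_6/k},\qquad\pi(Z)=\rho^{\#\text{rows of }Z}\,\delta^{\#\text{columns of }Z}.$$

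We compute modulo $x_i^3=x_i$. A polynomial is *reduced* if all its exponents are at most $2$. Norms of a reduced polynomial refer to its coefficient vector.

A *diagram* $\Gamma$ is a graph whose rows carry exponents $I_i\in\{0,1,2\}$. The rows with $I_i\ne0$ are its *terminals*. A placed diagram has the monomial $x^\Gamma=\prod_ix_i^{I_i}$. A vertex is *saturated* if it is a terminal, a column of degree at least $2$, or a row of degree at least $4$. A diagram is *admissible* if all its vertices are saturated.

Let $s=2T+2D$. Independently, take a standard Gaussian matrix $H\in\mathbb R^{s\times s}$, a uniform vector $Y\in\{0,\pm1\}^s$, and a uniform map $\psi:\Gamma\to[s]$. Define

$$\beta(\Gamma)=\mathbb E\prod_{\text{rows }i}Y_{\psi(i)}^{I_i}\prod_{\text{edges }ia}H_{\psi(i)\psi(a)} .\tag{4.1}$$

This number does not depend on $n$ or $X$. For a reduced monomial $x^I$, set

$$L_0(x^I)=\sum_\Gamma\beta(\Gamma)\,\theta^{e(\Gamma)}\,\pi(\Gamma)\,\chi_\Gamma,\tag{4.2}$$

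where the sum runs over placed admissible diagrams with $x^\Gamma=x^I$ and $e(\Gamma)\le T$. Finally, put $L=L_0/L_0(1)$.

Pseudo-calibration for $H_v$ would allow non-terminal rows of degree $2$. These generate powers of $\hat\Sigma$, and their sum diverges above the spectral threshold. Excluding them mirrors the moment matching behind low-degree lower bounds such as [dKNS20, MaoW21]. The factor $\delta$ per column is borrowed from the subsampling in [PR20].

**Lemma 4.4.** For every $D$ there is a constant $T$ such that, under Condition 4.1, we have $L_0(1)=1+o(1)$ and:

1. $|L(x^I)|=O(\rho^j)$ if $x^I$ involves $j\le2D$ distinct variables.
2. $L(f^2)\ge\Omega(\rho^{\deg f})\|f\|^2$ for every reduced $f$ of degree at most $D$.

Moreover, with probability $\Omega(1)$, Condition 4.1 holds and $L(x^TWx)=\Omega(\delta^5k\Lambda_6)$.

### 4.4 Exact pseudo-moments

Append $m\ge k+2d$ further sign rows to $X$, with variables $z_1,\dots,z_m$. For real $\kappa$, define a linear functional $\mathbb U_\kappa$ as follows. It sends a monomial with an odd exponent to $0$. It sends any other monomial in $j$ distinct variables to

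$$\frac{\kappa(\kappa-1)\cdots(\kappa-j+1)}{m(m-1)\cdots(m-j+1)} .$$

For an integer $0\le\kappa\le m$, this is the average over the vectors in $\{0,\pm1\}^m$ with $\kappa$ nonzero entries. Extend $L$ by

$$M(x^Iz^J)=L\big(x^I\,\mathbb U_{k-N}(z^J)\big).$$

**Theorem 4.5.** Assume Condition 4.1. Let $L$ be as in Lemma 4.3 with $d=4$, or as in Lemma 4.4 with $D$ sufficiently large in terms of $d$ and $\epsilon$. Then $M$ is feasible at degree $d$ for the enlarged matrix, and its objective value is $k+L(x^TWx)$.

*Proof.* The definition of $\mathbb U_\kappa$ gives $\mathbb U_\kappa(\|z\|^2z^J)=\kappa\,\mathbb U_\kappa(z^J)$, which implies (C2). Constraint (C3) is immediate. The new off-diagonal second moments vanish, which gives the objective value. It remains to check (C1) and (C4).

*Degree 4.* Put $\bar N=k-N$. By Lemma 4.3(1), $L(\bar Nf^2)\ge0$ when $\deg f\le1$. Hence $L(\bar N)\ge0$ and $L(\bar NN)\ge0$, and so $L(\bar N(m-\bar N))\ge0$. Also,

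$$L(\bar N(\bar N-1))\ge k^2-k-2kL(N)\ge0 .$$

Write a quadratic polynomial as

$$F=q(x)+\sum_ab_az_a^2+\sum_az_af_a(x)+\sum_{a<a'}b_{aa'}z_az_{a'} .$$

By (C2) we may assume $\sum_ab_a=0$. Then

$$M(F^2)=L(q^2)+\frac{L(\bar N(m-\bar N))}{m(m-1)}\sum_ab_a^2+\sum_a\frac{L(\bar Nf_a^2)}m+\frac{L(\bar N(\bar N-1))}{m(m-1)}\sum_{a<a'}b_{aa'}^2\ \ge0 .$$

The new second moments have $\ell_1$ norm at most $k$. The new fourth moments have $\ell_1$ norm at most $6\|L(\bar Nxx^T)\|_1+3L(\bar N^2)$. Lemma 4.3(2) shows that this is $o(k^4)$, and then gives (C4).

*General degree.* Let $\mathcal H$ be the space of reduced polynomials in $x$ of degree at most $6d$, with inner product $\langle f,f'\rangle=L(ff')$. Define a symmetric operator $\hat N$ on $\mathcal H$ by $\langle f,\hat Nf'\rangle=L(Nff')$. We claim that its spectrum lies in $[0,k/2]$.

Let $f\in\mathcal H$ satisfy $L(f^2)=1$. By Lemma 4.4(2), $\|f\|_1^2=O((p/\rho)^{6d})$. By Lemma 4.4(1), it follows that $L(f^4)=O((p/\rho)^{12d})$. Choose a constant power of two $q$ with $(p/\rho)^{6d/q}\le\delta^{-1/2}$, and take $D\ge2q+12d$. Since $\rho p=\delta k\ge1$, Lemma 4.4(1) also gives $L(N^{2q})=O((\delta k)^{2q})$. Repeated use of Cauchy–Schwarz now proves the claim:

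$$0\le L(Nf^2)\le L(N^qf^2)^{1/q}\le\big(L(N^{2q})L(f^4)\big)^{1/(2q)}=O(\sqrt\delta\,k).$$

Let $F=\sum_Jf_J(x)z^J$ have degree at most $2d$. Each $\mathbb U_\kappa(z^Jz^{J'})$ has degree at most $2d$ in $\kappa$, and $\hat N^jf_J=N^jf_J$ for $j\le2d$. Expand in an orthonormal eigenbasis $(\varphi_i)$ of $\hat N$, with eigenvalues $\nu_i$. By Theorem 9.2,

$$M(F^2)=\sum_i\mathbb U_{k-\nu_i}\Big(\big(\textstyle\sum_J\langle f_J,\varphi_i\rangle z^J\big)^2\Big)\ge0 .$$

Thus (C1)–(C3) hold up to degree $4d$.

Finally, a monomial $f$ of degree $j\le d$ satisfies $(f^2\pm f)^2=2(f^2\pm f)$ modulo (C3). Hence $|M(f)|\le M(f^2)$. Summing over all ordered $j$-tuples of variables and using (C2) gives (C4). ∎

## 5 Proof of Theorem 3.1 and Theorem 3.2

*Proof of Theorem 3.1.* By Lemma 9.4, it suffices to prove each bound for sign matrices with probability $\Omega(1)$.

The upper bounds follow from Lemma 4.2. Indeed, if $p\ge k^2$ then $\Lambda_d=\Lambda_2$ and part 1 applies. Otherwise the hypotheses of part 2 hold when $d=4$, and those of part 3 hold when $d\ge6$.

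For the lower bounds, the uniform distribution on $k$-sparse vectors in $\{0,\pm1\}^p$ has value $k$. So we may assume that $\lambda:=\Lambda_d/\log^cn$ exceeds a large constant. In particular, $k\ge\sqrt n$.

For $d=2$ we use the usual solution $M(xx^T)=\frac kp(I+tW)$ with $t=\lambda n/p$, as in [KNV15, MW15]. It is positive semidefinite, and its $\ell_1$ norm is at most $k+ktp\mu\le k^2$. Since $\hat\Sigma$ has trace $p$ and rank at most $n$,

$$\|W\|_F^2\ge p^2/n-p\ge p^2/(2n).\tag{5.1}$$

Its value is therefore at least $k+k\lambda/2$.

For $d=4$, apply Lemma 4.3 to the first $\min\{\lfloor p/2\rfloor,n^2\}$ rows. Since $k\le n$, this restriction changes $\Lambda_4$ by at most a constant factor. For $d\ge6$, apply Lemma 4.4 to the first $\lfloor p/2\rfloor$ rows, and note that $\delta^5=n^{-5\epsilon/6}$. In both cases at least $p/2\ge k+2d$ rows remain, and Theorem 4.5 completes the proof. ∎

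*Proof of Theorem 3.2.* Part 2 follows from Theorem 3.1 applied with $\epsilon/2$.

For part 1, Theorem 3.1 gives $\mathrm{SoS}_d(\xi\xi^T/n)=o(\lambda k)$, which settles the case of $H_0$. Under $H_v$, we have $\|g\|^2=(1+o(1))n$ with high probability. For every feasible $Q=M(xx^T)/k$, the triangle inequality then gives

$$\langle Q,\hat\Sigma\rangle^{1/2}=n^{-1/2}\|Q^{1/2}X\|_F=\sqrt\lambda\,\big(\sqrt{v^TQv}+o(1)\big),$$

uniformly in $Q$. The matrix $Q=vv^T$ is feasible. So the optimum is at least $(1-o(1))\lambda k$, and any maximizer has $v^TQv=1-o(1)$. Since $Q\succeq0$ has trace one, $\|Q-vv^T\|_F^2\le2-2v^TQv=o(1)$. ∎

## 6 Analysis of the degree-4 moments

*Proof of Lemma 4.3.* Put $\eta=\log^{-c}n$ and $V=tW$. We take $c$ large enough that $\eta$ outweighs every hidden logarithm below. The hypotheses give

$$t\le\eta,\qquad\lambda\le\eta k/\sqrt n\le\eta\sqrt k,\qquad\lambda^4n^2\le\eta k^3\sqrt p .\tag{6.1}$$

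Since $K=(1-t)I+t\hat\Sigma$, we have $K\succeq0$ and $G\succeq I$. By (P1),

$$\|K_\ell\|^2\le\|K\|=O(\lambda),\qquad\|V_\ell\|_1\le tp\mu=o(k).\tag{6.2}$$

**The overwritten entries.** Write $\widetilde L_{iiij}=\rho(G_{ij}+F_{ij})$. Direct expansion gives

$$F_{ii}=12\rho+t^4S_{iiii},\qquad F_{ij}=6\rho V_{ij}+V_{ij}^3+t^4S_{iiij}\quad(i\ne j).$$

By (P2), $S_{iiii}=\tilde O(1)$ and $S_{iiij}=\tilde O(pn^{-5/2})$. Hence $V_{ij}^3+t^4S_{iiij}=\tilde O(t^3\lambda n^{-3/2})$. Using (6.1) and $k\le n$,

$$F_{ii}=o(1),\qquad\sum_{j\ne i}F_{ij}^2\le\tilde O\Big(\frac{\rho t^2k}n+\frac{t^4\lambda^4}{np}\Big)=o(\rho).\tag{6.3}$$

In particular, $\|F\|\le o(1)+\sqrt{\rho p}=o(k)$.

**Constraint (C1).** Odd moments vanish and $G\succeq0$. So it suffices to show $L(q^2)\ge L(q)^2$ for $q=x^TQx$ with $Q$ symmetric. The first summand of $\widetilde L$ contributes a sum of squares. The Wick summand contributes $L(q)^2+2\rho^2\operatorname{tr}(GQGQ)$, and this trace is at least $\|Q\|_F^2$. Therefore

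$$L(q^2)-L(q)^2\ge\rho\sum_i(1-F_{ii})Q_{ii}^2+2\rho^2\|Q\|_F^2-4\rho\sum_{i\ne j}F_{ij}Q_{ii}Q_{ij}.$$

By (6.3) and Cauchy–Schwarz, the last term has absolute value at most $\frac\rho2\sum_iQ_{ii}^2+o(\rho^2)\|Q\|_F^2$. So the right side is nonnegative.

**Part 1.** We have $L(N)=2\rho p=o(k)$, and

$$\rho^{-1}L(Nxx^T)=\sum_\ell\|K_\ell\|^2K_\ell K_\ell^T+I+2\rho(pG+G^2)-(F+F^T-\operatorname{diag}F).$$

By (6.2), the first term is at most $O(\lambda^2)K$ in the semidefinite order. By (6.1) and (6.3), every term is at most $o(k)G$. Since $L(xx^T)=\rho G$, part 1 follows.

**Part 2.** By (6.2), $\|\rho G\|_1=o(k^2)$. This also shows that the Wick summand and the overwritten entries contribute $o(k^4)$. The second summand of $\widetilde L$ has $\ell_1$ norm $\rho p\le k$.

In the first summand, expand $K_\ell=e_\ell+V_\ell$. The terms containing $e_\ell$ have total $\ell_1$ norm at most $4\rho\sum_\ell(1+\|V_\ell\|_1)^3=o(k^4)$. What remains is $\rho t^4S$. By (P1) and (P2),

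$$\|S\|_1\le\frac{3p}{n^2}(p+p^2\mu)^2+\tilde O(p^{9/2}/n^2)=\tilde O(p^{9/2}/n^2).$$

Thus $\|\rho t^4S\|_1=\tilde O(k\lambda^4n^2/\sqrt p)$, which is $o(k^4)$ by (6.1).

**Part 3.** By (5.1), $L(x^TWx)=\rho t\|W\|_F^2\ge k\lambda/(2\log n)$. ∎

The last inequality of (6.1) was used only to bound $\|\rho t^4S\|_1$. So without the $\ell_1$ constraint on fourth moments, degree 4 would gain at most logarithmic factors over degree 2.

## 7 Analysis of the high-degree moments

We now prove Lemma 4.4. We cut each diagram in $L_0(f^2)$ into two pieces joined by a middle shape. The diagrams with trivial middle give a positive definite form, and all other terms are small relative to it.

### 7.1 Pieces and links

**Definition 7.1.** A *piece* is a diagram $\sigma$ with at most $D$ terminals and $T$ edges, together with a vertex set $A$, its *boundary*, such that:

- **(i)** The set $A$ spans no edge. Every vertex outside $A$ is saturated and can be reached from a terminal by a path avoiding $A$.
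- **(ii)** The set $A$ is the unique lightest set separating the terminals from $A$.

A *link* is a shape $(\gamma,A,B)$ with two properties. First, $B$ is a lightest set separating $A$ from $B$. Second, outside $A\cup B$, rows have degree at least $4$ and columns have degree at least $2$. A link is *trivial* if it has no edges and $\gamma=A=B$.

The coefficients of pieces and links are

$$c(\sigma)=\frac{\theta^{e(\sigma)}\pi(\sigma)}{\sqrt{\pi(A)}},\qquad c(\gamma)=\frac{\theta^{e(\gamma)}\pi(\gamma)}{\sqrt{\pi(A)\pi(B)}} .$$

They multiply when graphs are joined along their boundaries.

We will use the following consequence of $p>n$.

> $(*)$ Suppose $B$ is a lightest set separating $U$ from $B$. Then no vertex of $B\setminus U$ is isolated or is a row of degree one.

Indeed, deleting such a vertex from $B$, or replacing it by its neighbor, would give a lighter separator.

**Lemma 7.2 (Cutting).** Let $\Gamma$ be a diagram with terminal set $U$, where $|U|\le D$ and $e(\Gamma)\le T$. Suppose that all vertices outside a set $C$ are saturated. Among the lightest sets separating $U$ from $C$, choose $A$ so that the set $R$ of vertices reachable from $U$ avoiding $A$ is minimal. Then:

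1. The vertices $R\cup A$ and the edges meeting $R$ form a piece $\sigma$ with boundary $A$.
2. For any $C_0\subseteq C$, a set that separates $A$ from $C_0$ in the *remainder* $\Gamma-R$ also separates $U$ from $C_0$ in $\Gamma$. In particular, $A$ is a lightest set separating $A$ from $C$ in the remainder.
3. Vertices outside $R\cup A$ are not terminals, and they keep their degrees in the remainder.

*Proof.* The set $R$ is disjoint from $C$. The set $R\cup A$ contains $U$ and all neighbors of $R$. This gives (i) and part 3. A path from $U$ to $C$ stays in the remainder from its last visit to $A$ onward, which gives part 2.

Such a path also lies in $\sigma$ up to its first visit to $A$. Suppose $Z$ separates $U$ from $A$ in $\sigma$, and $w(Z)\le w(A)$. Then $Z$ is a lightest set separating $U$ from $C$ in $\Gamma$. Its reachable set is contained in $R$, and so equals $R$. Hence $Z\subseteq A$, and comparing weights gives $Z=A$. This proves (ii). ∎

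For pieces $\sigma,\sigma'$ with the same boundary $A$, let $\sigma\cdot\sigma'$ be the union of copies that meet only in $A$. The exponents on $A$ are added and then reduced.

**Lemma 7.3 (Gluing).** The diagram $\sigma\cdot\sigma'$ is admissible. In it, $A$ is the unique lightest set separating the terminals of $\sigma$ from those of $\sigma'$.

*Proof.* By $(*)$, a non-terminal row of $A$ has degree at least $2$ on each side, and a column of $A$ has degree at least $1$ on each side. This gives admissibility.

Let $Z$ be a separator with $w(Z)\le w(A)$. Let $R,R'$ be the disjoint sets reachable from the two terminal sets while avoiding $Z$. The set $Z_1=(Z\cap\sigma)\cup(A\cap R)$ separates the terminals of $\sigma$ from $A$. The set $Z_2=(Z\cap\sigma')\cup(A\cap R')$ does the same in $\sigma'$. Since $w(Z_1)w(Z_2)\le w(Z)w(A)$, property (ii) forces $Z_1=Z_2=A$. Hence $Z=A$. ∎

The next lemma is where the three terms of $\Lambda_6$ are used.

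**Lemma 7.4.** Every link $(\gamma,A,B)$ satisfies $c(\gamma)\sqrt{w(\gamma)/w(A)}\le\delta^{e(\gamma)}$. For a nontrivial link, the left side is also at most $\sqrt\delta$.

*Proof.* Write $\theta=\delta\vartheta n^{-1/4}$, so that $\vartheta^2=\Lambda_6\sqrt n/k$. The definition of $\Lambda_6$ gives

$$\vartheta\le1,\qquad\rho\sqrt p\,\vartheta^4\le1,\qquad\rho\sqrt n\,\vartheta^2\le1.\tag{7.1}$$

For a vertex $u$, let $\omega_u=1-\frac12\mathbf 1_A(u)-\frac12\mathbf 1_B(u)$. The quantity to be bounded equals

$$\delta^{e(\gamma)}\Big(\frac{w(B)}{w(A)}\Big)^{1/4}\prod_{\text{rows }u}(\rho\sqrt p)^{\omega_u}\vartheta^{\deg u}\prod_{\text{columns }u}(\delta\sqrt n)^{\omega_u}n^{-\deg(u)/4}.$$

By (7.1), a row with $\deg u\ge4\omega_u$ contributes at most $1$. So does a column with $\deg u\ge2\omega_u$. Call the other vertices *deficient*. By the definition of a link and $(*)$, they lie in $A\setminus B$. Each is an isolated column, an isolated row, or a row of degree one.

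Delete the isolated deficient vertices from $A$, and replace the other deficient vertices by their neighbors. The result still separates $A$ from $B$. So $w(B)/w(A)$ is at most a product with one factor per deficient vertex, equal to $1/n$, $1/p$ or $n/p$ in the three cases.

Multiply each deficient vertex's contribution by the fourth root of its factor. The three contributions become

$$\sqrt\delta,\qquad\sqrt\rho\le\sqrt\delta,\qquad(\rho\sqrt n\,\vartheta^2)^{1/2}\le1 .$$

This proves the first claim. A nontrivial link has an edge or an isolated deficient vertex, which proves the second. ∎

### 7.2 Overlaps

The following is a form of the intersection tradeoff lemma of [BHK+16, PR20]. We include a proof.

**Lemma 7.5.** Let $(\tau,A,B)$ be a shape, and let $(\gamma,A_1,A)$ and $(\gamma',B_1,B)$ be links. The three graphs may overlap arbitrarily. Put $C=\gamma\cap(\tau\cup\gamma')$ and $C'=\gamma'\cap(\tau\cup\gamma)$. Suppose $A_1$ is a lightest set separating $A_1$ from $C$ in $\gamma$, and likewise for $B_1$ and $C'$ in $\gamma'$.

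Let $(\tau_1,A_1,B_1)$ be the shape with vertex set $\gamma\cup\tau\cup\gamma'$ whose edges are those lying in an odd number of the three graphs. Then

$$\mathcal N(\tau_1)^2\le\mathcal N(\tau)^2\,\frac{w(\gamma)}{w(A_1)}\,\frac{w(\gamma')}{w(B_1)} .$$

*Proof.* Let $Z$ be a lightest separator of $\tau_1$, and put $O=\mathrm{Iso}(\tau_1)$. Let $R,R'$ be the sets reachable in $\tau_1$ from $A_1,B_1$ while avoiding $Z$. The sets $Z,O,R,R'$ are pairwise disjoint. Define

$$Z_\gamma=(Z\cap\gamma)\cup(C\cap R),\qquad Z_{\gamma'}=(Z\cap\gamma')\cup(C'\cap R'),$$

$$Z_\tau=\tau\cap\Big(Z\cup(\gamma\cap\gamma')\cup\big(\gamma\setminus(R\cup O)\big)\cup\big(\gamma'\setminus(R'\cup O)\big)\Big).$$

A path in $\gamma$ from $A_1$, stopped at its first vertex in $C$, survives in $\tau_1$. It therefore meets $Z$ or ends in $R$. Thus $Z_\gamma$ separates $A_1$ from $C$, and $w(Z_\gamma)\ge w(A_1)$. Likewise $w(Z_{\gamma'})\ge w(B_1)$.

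Next, $Z_\tau$ separates $A$ from $B$ in $\tau$. Otherwise, take a shortest path in $\tau-Z_\tau$ from a vertex $u\in\gamma$ to a vertex $u'\in\gamma'$. Then $u\notin\gamma'$, $u'\notin\gamma$, and the interior of the path avoids $\gamma\cup\gamma'$. So the path has at least one edge, survives in $\tau_1$, and avoids $Z$. Its ends are not in $O$, so $u\in R$ and $u'\in R'$. This contradicts the fact that $Z$ is a separator.

It now suffices to prove

$$w(\tau_1)\,w(O)\,w(Z_\gamma)\,w(Z_\tau)\,w(Z_{\gamma'})\le w(\gamma)\,w(\tau)\,w(\gamma')\,w(\mathrm{Iso}(\tau))\,w(Z).$$

We compare how often a vertex $u$ is counted on the two sides. Suppose it lies in $j$ of the three graphs.

- If $u\in Z$, it is counted $j+1$ times on the left and at least $j+1$ times on the right.
- If $u\notin Z$ and $j\ge2$, it lies in at most $j-1$ of the sets $O,Z_\gamma,Z_\tau,Z_{\gamma'}$. So it is counted at most $j$ times on the left.
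- If $u\notin Z$ and $j=1$, it lies in none of $Z_\gamma,Z_\tau,Z_{\gamma'}$, and it keeps all its edges in $\tau_1$. Inner vertices of links have positive degree, so $u\in O$ implies $u\in\mathrm{Iso}(\tau)$. ∎

Fix a reduced polynomial $f$ of degree at most $D$. For a placed piece $\sigma$, let $f_\sigma$ be the coefficient of $x^\sigma$ in $f$. For each set $A$ of rows and columns of $X$, group the placed pieces with boundary $A$ into classes $[\sigma]$, under isomorphisms that fix $A$ pointwise. Put

$$\phi_{A,[\sigma]}=c(\sigma)\sum_{\sigma_0\in[\sigma]}f_{\sigma_0}\chi_{\sigma_0},\qquad\mathcal D=\sum_{A,[\sigma]}\phi_{A,[\sigma]}^2 .$$

The edgeless pieces whose boundary is their terminal set show that

$$\mathcal D\ge\rho^{\deg f}\|f\|^2.\tag{7.2}$$

A *chain* consists of pieces $\sigma,\sigma'$ with boundaries $A,B$, a shape $(\tau,A,B)$, and a number $b>0$. The sets $\sigma\setminus A$, $\tau$ and $\sigma'\setminus B$ must be disjoint. The *cost* of the chain is $b\,\mathcal N(\tau)$. Its *value* is

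$$b\,c(\sigma)c(\sigma')\sum_\psi f_{\psi\sigma}f_{\psi\sigma'}\,\chi_{\psi\sigma}\chi_{\psi\tau}\chi_{\psi\sigma'},\tag{7.3}$$

where $\psi$ runs over the placements of $\sigma\cup\tau\cup\sigma'$. Its *overlap* is the same expression, summed over the maps that are placements on each of the three graphs but not on their union.

**Lemma 7.6.** Assume (P3). For every chain of bounded size,

$$|\text{value}|\le\tilde O(\text{cost})\cdot\mathcal D,\qquad|\text{overlap}|\le\tilde O(\sqrt\delta\cdot\text{cost})\cdot\mathcal D .$$

*Proof.* The sum of the value and the overlap factors as $b\,\mathbf a^T\mathbf M_\tau\mathbf a'$. The entry of $\mathbf a$ at a placement of $A$ is one of the numbers $\phi$, multiplied by a number of automorphisms. Each $\phi$ occurs boundedly often, so $\|\mathbf a\|^2=O(\mathcal D)$. The same holds for $\mathbf a'$. By (P3),

$$|\text{value}+\text{overlap}|\le\tilde O(\text{cost})\cdot\mathcal D .$$

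So it suffices to bound the overlap. We use induction on the number of vertices.

Group the maps in the overlap according to which vertices they identify. There are boundedly many patterns. Fix one, and regard $\sigma,\tau,\sigma'$ as overlapping graphs on the quotient vertex set.

Apply Lemma 7.2 to $\sigma$ with $C=\sigma\cap(\tau\cup\sigma')$. This gives a piece $\sigma_1$ with boundary $A_1$, and a remainder $\gamma\supseteq C$. By parts 2 and 3 of that lemma and property (ii) of $\sigma$, the shape $(\gamma,A_1,A)$ is a link. Cut $\sigma'$ in the same way into $\sigma_1'$ and $\gamma'$.

All shared vertices of $\sigma$ and $\sigma'$ lie in the remainders, so Lemma 7.5 applies and defines a shape $\tau_1$. Since $X_{ia}^2=1$, the contribution of the pattern is exactly the value of the chain $(\sigma_1,\tau_1,\sigma_1')$ with coefficient $b\,c(\gamma)c(\gamma')$. This chain has fewer vertices.

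At least one of the two links is nontrivial, because some identified vertex lies in $\sigma\setminus A$ or $\sigma'\setminus B$. By Lemmas 7.5 and 7.4, the new cost is at most

$$b\,\mathcal N(\tau)\cdot c(\gamma)\sqrt{\frac{w(\gamma)}{w(A_1)}}\cdot c(\gamma')\sqrt{\frac{w(\gamma')}{w(B_1)}}\ \le\ \sqrt\delta\;b\,\mathcal N(\tau).$$

The induction hypothesis bounds the value of the new chain, as required. ∎

### 7.3 Positivity

The next lemma explains the choice (4.1). Its proof is the standard linear independence argument for homomorphism counts; see [Lov12].

**Lemma 7.7.** There is $c_0=c_0(D,T)>0$ such that, for every $A$, the matrix $\big(\beta(\sigma\cdot\sigma')\big)$ indexed by the classes of pieces with boundary $A$ is at least $c_0I$.

*Proof.* Let $h_\sigma$ be the conditional expectation of the product in (4.1) for $\sigma$, given $H$, $Y$ and $\psi|_A$. Since $Y_i^3=Y_i$, we have $\beta(\sigma\cdot\sigma')=\mathbb E[h_\sigma h_{\sigma'}]$. We show that the $h_\sigma$ are linearly independent.

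Fix an injective value of $\psi|_A$, and expand each $h_\sigma$ in monomials of $H$ and $Y$, reduced in $Y$. These monomials are linearly independent as functions. In a nonzero linear combination of the $h_\sigma$, choose a piece $\sigma$ that occurs and has the most vertices. It has at most $s$ vertices, so $\psi|_A$ has an injective extension to $\sigma$.

The resulting monomial records every vertex of $\sigma$, because each vertex is a terminal or lies on an edge. A piece with no more vertices can produce this monomial only through a bijection on rows and on columns, and then it belongs to $[\sigma]$. The monomial has a positive coefficient in $h_\sigma$, so it does not cancel.

The matrix is therefore positive definite. Only finitely many such matrices occur for given $D$ and $T$, which gives $c_0$. ∎

*Proof of Lemma 4.4.*

**Individual moments.** Let $\Gamma$ be an admissible diagram of bounded size, with terminal set $U$. Then $(\Gamma,U,U)$ is a link. Fix a placement of $U$, and sum over the placed copies $\Gamma_0$ of $\Gamma$ that extend it. Up to a constant, the sum of their characters is an entry of the graph matrix. So (P3) and Lemma 7.4 give

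$$\Big|\theta^{e(\Gamma)}\pi(\Gamma)\sum_{\Gamma_0}\chi_{\Gamma_0}\Big|\le\tilde O\big(\rho^{|U|}\delta^{e(\Gamma)}\big).\tag{7.4}$$

The edgeless diagram in (4.2) contributes $O(\rho^{|U|})$, and exactly $1$ when $U$ is empty. This proves part 1 and $L_0(1)=1+o(1)$.

**Squares.** Write $f=\sum_If_Ix^I$. Then $L_0(f^2)$ is a sum over triples $(I,\Gamma,J)$ with $x^\Gamma=x^Ix^J$. Call a triple *principal* if $\Gamma=\sigma\cdot\sigma'$ for placed pieces with $x^\sigma=x^I$ and $x^{\sigma'}=x^J$ that meet only in their common boundary. By Lemma 7.3 and property (i), the triple determines these pieces.

Consider a triple that is not principal. Apply Lemma 7.2 with exponents $I$ and $C=\operatorname{supp}J$, obtaining a piece $\sigma$ with boundary $A$. Apply it again to the remainder, with exponents $J$ and $C=A$, obtaining a piece $\sigma'$ with boundary $B$. What is left is a nontrivial link $(\tau,A,B)$, and

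$$\theta^{e(\Gamma)}\pi(\Gamma)=c(\sigma)c(\tau)c(\sigma').$$

The set $B$ separates $A$ from $\operatorname{supp}J$ in the first remainder, so $w(B)\ge w(A)$. Lemma 7.4 then gives

$$c(\tau)\,\mathcal N(\tau)=c(\tau)\sqrt{w(\tau)/w(B)}\le\sqrt\delta .$$

Each isomorphism class of non-principal triples thus contributes a bounded multiple of the value of a chain of cost at most $\sqrt\delta$. By Lemma 7.6, their total is $o(\mathcal D)$.

The principal triples correspond to pairs of placed pieces that meet only in their common boundary and have at most $T$ edges together. We remove these two restrictions in turn.

By (7.4), adding the pairs with more than $T$ edges changes the sum by at most

$$\tilde O(\delta^T)\|f\|_1^2\le\tilde O(\delta^Tp^D)\|f\|^2 .$$

Choose the constant $T\ge2$ so that $\delta^{T-1}p^D\le\rho^D$. By (7.2), the change is $o(\mathcal D)$.

Next add the pairs that meet outside their boundary, still weighted by $\beta(\sigma\cdot\sigma')$. The change is a bounded combination of overlaps of chains with trivial middle and $b=1$. These chains have cost $1$, so Lemma 7.6 again bounds the change by $o(\mathcal D)$.

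Altogether, by Lemma 7.7,

$$L_0(f^2)=\sum_A\sum_{[\sigma],[\sigma']}\beta(\sigma\cdot\sigma')\,\phi_{A,[\sigma]}\,\phi_{A,[\sigma']}+o(\mathcal D)\ \ge\ (c_0-o(1))\,\mathcal D .$$

All error terms are uniform in $f$, so (7.2) gives part 2.

**Objective value.** The quantity

$$\Phi=L_0(x^TWx)=\frac1n\sum_{i\ne j}\sum_aX_{ia}X_{ja}L_0(x_ix_j)$$

is a polynomial of degree at most $T+2$ in $X$. By orthogonality of characters, only the paths $i,a,j$ in (4.2) contribute to its mean. Such a path is a one-edge piece glued to itself, so its $\beta$ is at least $c_0$. Hence

$$\mathbb E\Phi\ge c_0\,p(p-1)\,\theta^2\rho^2\delta=\Omega(\delta^5k\Lambda_6).$$

By Theorem 9.3, $\Phi\ge\mathbb E\Phi$ with probability $\Omega(1)$. Condition 4.1 fails with probability $o(1)$, which completes the proof. ∎

## 8 Pseudo-randomness of $X$

**Lemma 8.1.** A uniformly random sign matrix with $2n\le p\le n^{O(1)}$ satisfies Condition 4.1 with probability $1-o(1)$.

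*Proof.* Property (P1) follows from Hoeffding's inequality and the standard bound $\|X\|=O(\sqrt p+\sqrt n)$ [Ver18]. Property (P3) is Theorem 9.1.

For (P2), fix indices $i,j,r,s$, not necessarily distinct, and condition on these rows. In the sum $S_{ijrs}=\sum_\ell W_{\ell i}W_{\ell j}W_{\ell r}W_{\ell s}$, the terms with $\ell\in\{i,j,r,s\}$ vanish. The other terms are independent, with mean

$$n^{-2}\,\mathrm{Wick}(\hat\Sigma)_{ijrs}-2n^{-4}\sum_aX_{ia}X_{ja}X_{ra}X_{sa}.$$

So the conditional mean of $S_{ijrs}$ differs from $pn^{-2}\,\mathrm{Wick}(\hat\Sigma)_{ijrs}$ by $O(n^{-2}+pn^{-3})=O(\sqrt p/n^2)$.

Each term has absolute value at most $1$, and at most $n^{-2}\log^4n$ with high probability. Truncating at the latter level changes the mean negligibly. Hoeffding's inequality then bounds the deviation by $\tilde O(\sqrt p/n^2)$ with high probability. A union bound over the indices finishes the proof. ∎

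## 9 Toolbox

We use three known theorems and one routine comparison.

**Theorem 9.1** (Graph matrices with several vertex types [AMP20]). For every fixed shape $\tau$ and a uniformly random sign matrix $X$, we have $\|\mathbf M_\tau\|\le\mathcal N(\tau)\log^{O(1)}(np)$ with probability $1-o(1)$.

**Theorem 9.2** ([Gri01]). If $j$ is a positive integer and $\kappa$ is real with $j\le\kappa\le m-j$, then $\mathbb U_\kappa(F^2)\ge0$ whenever $\deg F\le j$.

Grigoriev states this for $0/1$ variables. Multiplying each variable by an independent uniform sign gives the form above.

**Theorem 9.3** ([OD14, Theorem 9.24]). A polynomial $\Phi$ of degree at most $j$ in independent uniform signs satisfies $\Pr[\Phi\ge\mathbb E\Phi]\ge\frac14e^{-2j}$.

**Lemma 9.4.** Put $\Psi(X)=\sqrt{n\,\mathrm{SoS}_d(XX^T/n)}$. Let $X$ be drawn from $H_0$, and let $X'$ be a uniformly random sign matrix. Then

$$\Omega(1)\,\mathbb E\Psi(X')\le\mathbb E\Psi(X)\le O(\sqrt{\log n})\,\mathbb E\Psi(X'),$$

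and with high probability $\Psi(X)=(1+o(1))\,\mathbb E\Psi(X)$.

*Proof.* The feasible set does not depend on $X$, and $\Psi(X)=\max_M\|M(xx^T)^{1/2}X\|_F$. So $\Psi$ is a seminorm, and it is $\sqrt k$-Lipschitz in the Frobenius norm.

By symmetrization, multiplying the entries of $X$ by independent signs changes $\mathbb E\Psi$ by at most a factor of two. Jensen's inequality and the contraction principle [LT91] place the symmetrized expectation between

$$\min_{i,a}\mathbb E|X_{ia}|\cdot\mathbb E\Psi(X')\qquad\text{and}\qquad\mathbb E\max_{i,a}|X_{ia}|\cdot\mathbb E\Psi(X').$$

For subgaussian entries of variance one, the two prefactors are $\Omega(1)$ and $O(\sqrt{\log n})$. Since $\Psi(X')\ge\sqrt{kn}$ always, we also get $\mathbb E\Psi(X)=\Omega(\sqrt{kn})$.

Now clip the entries of $X$ at $\pm\log n$. With high probability nothing changes, and $\mathbb E\Psi$ changes by $o(1)$. Talagrand's concentration inequality for convex Lipschitz functions of bounded independent variables [Ver18] bounds the deviation by $O(\sqrt k\log^2n)$ with high probability. This is $o(\sqrt{kn})$. ∎

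## 10 Conclusions and future directions

For $k\le n$, the constant levels of this hierarchy have exactly three polynomial thresholds on random data. The middle one, at degree 4, is the one met by the Ma–Wigderson construction when $p\asymp\lambda n$.

Our lower bound for $d\ge6$ loses a factor $n^\epsilon$ and does not cover degrees that grow with $n$. A quantitative version of Lemma 7.7 would be a first step toward the polynomial degrees that [PR20] reaches below the spectral threshold. We have also left open the value at degree 4 when $k>n$, and at higher degrees when both $k>n$ and $p>n^2$. Finally, the strictly positive coefficients of (4.1) are not specific to Sparse PCA. They may shorten other SoS lower bounds in which the random input appears only in the objective.
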